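\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\moscoTo}{\overset{\mathrm{M}}{\to}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Convergence of Dirichlet forms and their energies]{Convergence of Dirichlet Forms and their Energies for Maps into Hadamard Spaces}
\author{Claude}
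\date{Autonomous unpublished manuscript}

\begin{abstract}
Every Dirichlet form determines an energy for maps into a Hadamard space. We prove that the Mosco convergence of Dirichlet forms to a local form implies the Mosco convergence of these energies, and hence the convergence of the harmonic map heat flows. The forms need not satisfy any curvature bound, Poincar\'e inequality or compactness condition. The target has to be approximated from within by convex sets of Markov type~2, as is the case for Hadamard manifolds, trees, Euclidean buildings and cube complexes. If the limit form is uniformly elliptic, any separable Hadamard space is allowed.

Consequently, linear theorems on homogenization and on continuum limits of graphs carry over to maps, with effective coefficients that do not depend on the target. Without locality the implication fails for every target which is not a convex subset of a Hilbert space.
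\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Many limit theorems of analysis and probability assert the Mosco convergence of a sequence of Dirichlet forms. Examples are the homogenization of composite media \cite{maso,Mosco94}, continuum limits of graph Laplacians on point clouds \cite{GS}, and the construction of Laplacians on fractals \cite{Kigami}. Each of these problems has a nonlinear version in which functions are replaced by maps into a Hadamard space. Such versions occur in the theory of harmonic maps and in the processing of manifold-valued or tree-valued data. This paper asks whether the linear limit theorem already implies the nonlinear one.

We start with the linear theory. Let $(X,\mu)$ be a standard probability space. By a \emph{Dirichlet form} we mean a lower semicontinuous (lsc) quadratic form $\EE\colon L^2(\mu)\to[0,+\infty]$ such that $\EE(\phi\circ g)\le\EE(g)$ for every $1$-Lipschitz function $\phi\colon\mR\to\mR$. In particular $\EE(1)=0$. As in \cite{Mosco94}, the domain $\dom\EE:=\{\EE<+\infty\}$ need not be dense. A finite weighted graph is therefore a Dirichlet form, whose domain consists of the functions that are constant on the cells of a partition of~$X$. We call $\EE$ \emph{local} if
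\begin{equation*}
 \EE(g,g')=0\qquad\text{whenever } g,g'\in\dom\EE \text{ and } gg'=0 .
\end{equation*}
The \emph{heat semigroup} $(P_t)_{t>0}$ of $\EE$ is defined as usual on the closure of $\dom\EE$, and as zero on its orthogonal complement. Each $P_t$ is given by a $\mu$-symmetric Markov kernel $P_t(x,\mathrm{d}x')$.

A sequence of functions $E_n$ on a Hilbert or Hadamard space \emph{Mosco-converges} to $E$, written $E_n\moscoTo E$, if for every point $u$
\begin{enumerate}
 \item[i)] $E(u)\le\liminf_n E_n(u_n)$ for all sequences $u_n$ converging weakly to $u$,
 \item[ii)] $E(u)=\lim_n E_n(u_n)$ for some sequence $u_n\to u$, called a recovery sequence.
\end{enumerate}
The role of this notion is explained by a theorem of U.~Mosco \cite[Section~2]{Mosco94}.

\begin{theorem} \label{thm:linear}
For Dirichlet forms $\EE_n$ and $\EE$ the following statements are equivalent:
\begin{itemize}
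\item[{\rm i)}] $\EE_n\moscoTo\EE$.
\item[{\rm ii)}] For each $t>0$, the heat operators $P^n_t$ converge strongly to $P_t$.
\end{itemize}
\end{theorem}

Now let $(Y,d)$ be a separable Hadamard space. Following J.~Jost \cite{jost98} and K.-T.~Sturm \cite{sturm}, consider the approximate energies
\begin{equation} \label{eq:Et}
 E^t(u):=\frac1{2t}\iint d\bigl(u(x),u(x')\bigr)^2\,P_t(x,\mathrm{d}x')\,\mu(\mathrm{d}x),\qquad u\in L^2(X,Y).
\end{equation}
We will see in Section~\ref{sec:energy} that they have a Mosco limit $E$ as $t\to0$, which we call the \emph{energy} associated with $\EE$ and $Y$. For a weighted graph it is the expected sum $\sum c_{xx'}\,d(u(x),u(x'))^2$. Our main result (Theorem~\ref{thm:main}) is the implication
\begin{equation} \label{eq:principle}
 \EE_n\moscoTo\EE\ \text{ and }\ \EE\text{ local}\qquad\Longrightarrow\qquad E_n\moscoTo E .
\end{equation}
Nothing is assumed about the forms $\EE_n$, which may be discrete, nonlocal or degenerate, and the limit may be fractal or infinite-dimensional. The target is subject to the following condition:
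\begin{itemize}
 \item[(M)] $Y$ is the closure of an increasing union of closed convex sets of Markov type $2$.
\end{itemize}
The Markov type constants need not be bounded, which makes (M) a mild requirement; see Section~\ref{sec:prelim}. If $\EE$ is a uniformly elliptic form with measurable coefficients on a Lipschitz domain, we prove \eqref{eq:principle} without (M) and identify $E$ (Theorem~\ref{thm:elliptic}). We do not know whether (M) can always be omitted. Locality cannot be omitted unless $Y$ is flat (Proposition~\ref{prop:sharp}).

Energies of maps into metric spaces were introduced by N.~Korevaar and R.~Schoen \cite{KS} for Riemannian domains; see \cite{GT} for rectifiable ones. For general domains, Jost \cite{jost98} defined the energy as the $\Gamma$-limit of a subsequence of approximate energies. By \eqref{eq:principle}, neither the subsequence nor the approximation scheme matters once the scalar limit is fixed and local. K.~Kuwae and T.~Shioya \cite{kuwae} developed the variational convergence of energies on varying spaces, and suggested in their introduction that linear results on homogenization and finite-dimensional approximation might extend to maps. Under a lower Ricci bound, and for proper targets, they obtained convergent subsequences \cite[Theorem~6.6]{kuwae}. The results closest to \eqref{eq:principle} that we know concern smooth targets. They are due to A.~Kasue \cite{kasue} for spectrally convergent manifolds, to J.-F.~Babadjian and V.~Millot \cite{BM} for periodic homogenization, and to J.~Gaster, B.~Loustau and L.~Monsaingeon \cite{GLM} for triangulations whose weights satisfy consistency conditions.

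For a singular target there are no coordinates in which to insert correctors, and in our generality there is no compactness either. We use instead the theorem of M.~Ba\v{c}\'ak, M.~Montag and G.~Steidl \cite{BMS}, which reduces Mosco convergence to the convergence of Moreau envelopes, that is, of minimal values. These values are nearly attained by Lipschitz functions of finitely many scalar coordinates. After a random translation of the coordinates, both the energy of such a map and its pairing with an arbitrary competitor are asymptotically determined by the scalar forms. A first variation then allows us to compare the minimal values of two different approximations of $\EE$. Condition (M) is needed only to bound the second order term in this variation.

\section{Preliminaries on Hadamard spaces} \label{sec:prelim}

Our reference for this section is \cite{b2014}. We write $y_\theta=(1-\theta)y_0+\theta y_1$, $\theta\in[0,1]$, for a geodesic. A function $\psi$ is \emph{$\kappa$-strongly convex} if
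\begin{equation*}
 \psi(y_\theta)\le(1-\theta)\psi(y_0)+\theta\psi(y_1)-\kappa\,\theta(1-\theta)\,d(y_0,y_1)^2
\end{equation*}
along every geodesic. A \emph{Hadamard space} is a complete geodesic space in which all functions $d(z,\cdot)^2$ are $1$-strongly convex. On such a space, a proper lsc $\kappa$-strongly convex function with $\kappa>0$ has a unique minimizer $z$, and
\begin{equation} \label{eq:variance}
 \psi(z)+\kappa\,d(y,z)^2\le\psi(y)\qquad\text{for all } y.
\end{equation}
Following \cite{BN} we put
\begin{equation*}
 \langle yy',zz'\rangle:=\tfrac12\bigl(d(y,z')^2+d(y',z)^2-d(y,z)^2-d(y',z')^2\bigr).
\end{equation*}
Reshetnyak's quadrilateral inequality reads
\begin{equation} \label{eq:CS}
 |\langle yy',zz'\rangle|\le d(y,y')\,d(z,z'),
\end{equation}
and the strong convexity of the squared distance, applied in each variable, gives
\begin{equation} \label{eq:geod}
 d(y_\theta,y'_\theta)^2\le(1-\theta)^2d(y_0,y_0')^2+2\theta(1-\theta)\langle y_1y_1',y_0y_0'\rangle+\theta^2d(y_1,y_1')^2 .
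\end{equation}

A bounded sequence $y_n$ \emph{converges weakly} to $y$ if $y$ minimizes $\limsup_j d(\cdot,y_{n_j})^2$ for every subsequence. Let $\Gamma_0(\HH)$ be the set of proper convex lsc functions on a Hadamard space $\HH$. For $E\in\Gamma_0(\HH)$ and $\lambda>0$, the \emph{Moreau envelope} $E_\lambda(f)$ and the \emph{proximal mapping} $J_\lambda f$ are the minimal value and the minimizer of $E+\frac1{2\lambda}d(f,\cdot)^2$.

\begin{theorem}[{\cite[Theorems 3.1, 3.2 and 4.4]{BMS}}] \label{thm:BMS}
Let $\HH$ be a separable Hadamard space and $\{E_n\}_n\subset\Gamma_0(\HH)$.
\begin{itemize}
\item[{\rm i)}] For $E\in\Gamma_0(\HH)$ we have $E_n\moscoTo E$ if and only if $E_{n,\lambda}\to E_\lambda$ pointwise for each $\lambda>0$. In this case also $J^n_\lambda\to J_\lambda$ pointwise.
\item[{\rm ii)}] If $E_{n,\lambda}(f)$ converges in $\mR$ and $J^n_\lambda f$ converges in $\HH$ for all $\lambda$ and $f$, then $E_n$ Mosco-converges to a function in $\Gamma_0(\HH)$.
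\end{itemize}
\end{theorem}

The consequences of Mosco convergence in i) go back to \cite{kuwae,bac15}, and ii) is the completeness of the metric constructed in \cite{BMS}. If $E\ge0$, then $\sqrt{E_\lambda}$ is $(2\lambda)^{-1/2}$-Lipschitz. For nonnegative functions it is thus enough to verify the convergence in i) on a dense set.

From now on $Y$ is a separable Hadamard space and $\HH:=L^2(X,Y)$, with the metric $d_2(u,v)^2:=\int d(u,v)^2\dd\mu$. This is again a separable Hadamard space. Its geodesics are formed pointwise, and the \emph{simple} maps, those with finitely many values, are dense.

A \emph{network} is a symmetric measure $\nu$ on $X\times X$ whose marginals are bounded by a multiple of $\mu$. With $\Delta g(x,x'):=g(x')-g(x)$ we set
\begin{equation*}
 \EE[\nu](g):=\int(\Delta g)^2\dd\nu,\qquad Q[\nu](u,w):=\int\langle u(x)u(x'),w(x)w(x')\rangle\dd\nu,\qquad E[\nu](u):=Q[\nu](u,u).
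\end{equation*}
The function $E[\nu]$ is continuous on $\HH$. It is also convex, since \eqref{eq:CS} and \eqref{eq:geod} yield
\begin{align}
 2Q[\nu](u,w)&\le E[\nu](u)+E[\nu](w), \label{eq:young}\\
 E[\nu]\bigl((1-\theta)w+\theta u\bigr)&\le(1-\theta)^2E[\nu](w)+2\theta(1-\theta)Q[\nu](u,w)+\theta^2E[\nu](u). \label{eq:variation}
\end{align}
A Dirichlet form gives rise to the networks $\nu^t:=\frac1{2t}P_t(x,\mathrm{d}x')\mu(\mathrm{d}x)$, and $E^t=E[\nu^t]$. By the spectral theorem, $\EE^t:=\EE[\nu^t]$ increases to $\EE$ as $t\downarrow0$.

Let $F\colon\mR^N\to Y$ be Lipschitz. By Kirchheim's theorem \cite{kirchheim}, for almost every $\xi$ there is a seminorm with $d(F(\xi+\zeta),F(\xi+\zeta'))=\|\zeta-\zeta'\|_\xi+o(|\zeta|+|\zeta'|)$. It inherits \eqref{eq:CS}, and hence satisfies the parallelogram law; cf.~\cite[Section~2.3]{KS}. So there is a bounded measurable field $\pi_F$ of positive semidefinite matrices with
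\begin{equation} \label{eq:md}
 d\bigl(F(\xi+\zeta),F(\xi)\bigr)^2=\zeta\cdot\pi_F(\xi)\zeta+o(|\zeta|^2)\qquad\text{for almost every }\xi.
\end{equation}

Finally, a set $B\subset Y$ has \emph{Markov type $2$} with constant $M$, in the sense of K.~Ball \cite{ball}, if
\begin{equation*}
 \mathbb{E}\,d\bigl(u(Z_j),u(Z_0)\bigr)^2\le M^2j\;\mathbb{E}\,d\bigl(u(Z_1),u(Z_0)\bigr)^2
\end{equation*}
for all $j\in\mN$, all stationary reversible Markov chains $(Z_j)$ on a finite set, and all maps $u$ from that set to $B$. Hilbert spaces, doubling spaces and spaces of finite Nagata dimension have this property \cite{ball,DLP}. Therefore (M) holds for
\begin{itemize}
 \item Hilbert spaces, $\mR$-trees and Euclidean buildings, see \cite{LS};
 \item Hadamard manifolds and locally finite CAT(0) complexes, whose balls are doubling;
 \item the Hilbert ball and completed countable CAT(0) cube complexes of any dimension, which are exhausted by convex submanifolds and finite convex subcomplexes, respectively.
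\end{itemize}
Condition (M) also passes to countable $\ell^2$-products.

\begin{lemma} \label{lem:markov}
If $u\in\HH$ takes values in a set of Markov type $2$ with constant $M$, then $E^{jh}(u)\le M^2E^h(u)$ for every Dirichlet form, $h>0$ and $j\in\mN$.
\end{lemma}
\begin{proof}
By continuity we may assume that $u$ is simple. Let $\Pi_l$ be the conditional expectations with respect to a generating increasing sequence of finite $\sigma$-algebras for which $u$ is measurable. Then $\Pi_lP_h\Pi_l$ defines a finite reversible chain, and its $j$-th power converges strongly to $P_{jh}$ as $l\to\infty$.
\end{proof}

\section{Construction of the Energy by Moreau Envelopes} \label{sec:energy}

Let $\EE$ be a Dirichlet form. A \emph{test triple} $(p,F,k)$ consists of a vector $p=(p^1,\dots,p^N)$ of bounded functions in $\dom\EE$, a Lipschitz map $F\colon\mR^N\to Y$, and a smooth compactly supported probability density $k$ on $\mR^N$. It defines the maps
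\begin{equation*}
 w_a:=F(p+a)\in\HH,\qquad a\in\supp k.
\end{equation*}
The next lemma produces test triples from barycenters. Its use of the variance inequality is related to the proof of metric Markov cotype by M.~Mendel and A.~Naor \cite{MN}; see also \cite{IKN,sturm}.

\begin{lemma} \label{lem:smoothing}
For every $v\in\HH$ and $t,\delta>0$ there is a test triple such that
\begin{equation*}
 \int\limsup_{h\to0}E^h(w_a)\,k(a)\dd a\le E^t(v)+\delta\quad\text{and}\quad d_2(w_a,v)\le6\sqrt{tE^t(v)}+\delta\ \text{ for }a\in\supp k.
\end{equation*}
\end{lemma}
\begin{proof}
Since $E^t$ is continuous, we may assume that $v$ takes the values $y_1,\dots,y_N$ on the cells $X_1,\dots,X_N$ of a partition.

\textit{Step 1 (Barycenters).} Let $\Sigma:=\{\xi\in[0,2]^N\colon\sum_i\xi_i\ge1\}$. For $\xi\in\Sigma$ let $b(\xi)$ be the minimizer and $V(\xi)$ the minimal value of $\sum_i\xi_id(\cdot,y_i)^2$, and put $g(\xi):=(d(b(\xi),y_i)^2)_{i=1}^N$. By \eqref{eq:variance},
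\begin{equation} \label{eq:concave}
 V(\eta)+d\bigl(b(\xi),b(\eta)\bigr)^2\le\eta\cdot g(\xi)=V(\xi)+(\eta-\xi)\cdot g(\xi),\qquad\xi,\eta\in\Sigma.
\end{equation}
Add the same inequality with $\xi$ and $\eta$ interchanged. As $b$ is bounded, we get
\begin{equation*}
 2d\bigl(b(\xi),b(\eta)\bigr)^2\le(\eta-\xi)\cdot\bigl(g(\xi)-g(\eta)\bigr)\le C|\eta-\xi|\,d\bigl(b(\xi),b(\eta)\bigr).
\end{equation*}
So $b$ and $g$ are Lipschitz, and the two versions of \eqref{eq:concave} give $V(\eta)-V(\xi)=(\eta-\xi)\cdot g(\xi)+O(|\eta-\xi|^2)$. Let $F$ be the nearest point projection onto $\Sigma$ followed by $b$. For $s>0$ and $a\in[0,1]^N$ put
\begin{equation*}
 p_s:=(P_s1_{X_i})_{i=1}^N,\qquad w_{s,a}:=b(p_s+a),\qquad\varphi_a(s):=\int V(p_s+a)\dd\mu\ge0 .
\end{equation*}
The components of $p_s$ lie in $\dom\EE$, and $s\mapsto p_s$ is of class $C^1$ in $L^2$. Hence $\varphi_a$ is of class $C^1$ on $(0,\infty)$, with $\varphi_a'(s)=\int\dot p_s\cdot g(p_s+a)\dd\mu$.

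\textit{Step 2 (Energy).} Integrate \eqref{eq:concave} against $\nu^h$, with $\xi=p_s(x)+a$ and $\eta=p_s(x')+a$. The terms with $V$ cancel, and we obtain
\begin{equation} \label{eq:dissipation}
 E^h(w_{s,a})\le\frac1{2h}\int(p_{s+h}-p_s)\cdot g(p_s+a)\dd\mu\ \longrightarrow\ \tfrac12\varphi_a'(s)\qquad\text{as }h\to0.
\end{equation}
Testing the minimum $V(p_t(x)+a)$ with the point $v(x)$, and using \eqref{eq:variance}, we also find
\begin{equation} \label{eq:endpoint}
 \varphi_a(t)+d_2(w_{t,a},v)^2\le2tE^t(v)+C|a|.
\end{equation}
Choose $k$ supported in $[0,\eps]^N$ and let $\varphi:=\int\varphi_a\,k(a)\dd a$. Since $\varphi,\varphi'\ge0$, we have $\int_0^t\varphi'\le\varphi(t)$, so $\varphi'(s)\le\varphi(t)/t$ for some $s\in(0,t)$. By \eqref{eq:dissipation} and \eqref{eq:endpoint}, the triple $(p_s,F,k)$ satisfies the first assertion if $\eps$ is small.

\textit{Step 3 (Distance).} Put $D_h(u,w):=\iint d(u(x),w(x'))^2P_h(x,\mathrm{d}x')\mu(\mathrm{d}x)$. Let $Z_0$ have law $\mu$, and let $Z_1,Z_2,Z_3$ be conditionally independent with law $P_{h/2}(Z_0,\cdot)$. Any two of these three have the joint law $P_h(x,\mathrm{d}x')\mu(\mathrm{d}x)$. The triangle inequality along $u(Z_1),w(Z_2),u(Z_3),w(Z_1)$ therefore gives $d_2(u,w)^2\le9D_h(u,w)$.

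Now integrate \eqref{eq:concave} against $P_{t-s}(x,\mathrm{d}x')\mu(\mathrm{d}x)$, with $\xi=p_t(x)$ and $\eta=p_s(x')$. The linear term vanishes, so $D_{t-s}(w_{t,0},w_{s,0})\le\varphi_0(t)$. With \eqref{eq:endpoint} we conclude that $d_2(w_{s,0},v)\le4\sqrt{2tE^t(v)}$. As $d_2(w_{s,a},w_{s,0})\le C\eps$, the second assertion follows.
\end{proof}

In what follows $f\in\HH$ and $\lambda>0$ are fixed, and we abbreviate
\begin{equation*}
 \Phi(u):=\tfrac1{2\lambda}d_2(f,u)^2,\qquad m^t:=\min(E^t+\Phi),\qquad m:=\min(E+\Phi).
\end{equation*}
Objects which belong to a form $\EE_n$ carry the additional index $n$.

\begin{proposition} \label{prop:energy}
For every Dirichlet form there is $E\in\Gamma_0(\HH)$ such that $E^t\moscoTo E$ along every sequence $t\to0$. Moreover,
\begin{itemize}
\item[{\rm i)}] $m\le m^t+C\sqrt t$ for $t\le1$, where $C$ depends on $f$ and $\lambda$ but not on the form;
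\item[{\rm ii)}] for each $\delta>0$ some test triple satisfies $\limsup_{h\to0}\int(E^h+\Phi)(w_a)\,k(a)\dd a\le m+\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $v^t$ minimize $E^t+\Phi$. Comparison with a constant map bounds $E^t(v^t)$ and $\Phi(v^t)$ independently of $t$ and $\EE$. For $t\le1$, Lemma~\ref{lem:smoothing} thus provides a test triple with
\begin{equation} \label{eq:nearopt}
 \int\limsup_{h\to0}(E^h+\Phi)(w_a)\,k(a)\dd a\le m^t+C\sqrt t,\qquad d_2(w_a,v^t)\le C\sqrt t .
\end{equation}
In particular some $w=w_a$ satisfies $\limsup_h(E^h+\Phi)(w)\le m^t+C\sqrt t$. Hence $\limsup_hm^h\le m^t+C\sqrt t$ for all $t\le1$, and $m^0:=\lim_{t\to0}m^t$ exists. By \eqref{eq:variance},
\begin{equation*}
 \limsup_{h\to0}\tfrac1{2\lambda}d_2(v^h,w)^2\le\limsup_{h\to0}\bigl((E^h+\Phi)(w)-m^h\bigr)\le m^t-m^0+C\sqrt t .
\end{equation*}
Therefore $\limsup_hd_2(v^h,v^t)\to0$ as $t\to0$, and $v^t$ converges. Since $f$ and $\lambda$ were arbitrary, Theorem~\ref{thm:BMS} yields a Mosco limit $E$ along every sequence $t\to0$, and $m=m^0$. The limit does not depend on the sequence, because $E=\sup_\lambda E_\lambda$. This also proves i). Statement ii) follows from \eqref{eq:nearopt} for small $t$ and Fatou's lemma, which applies since $E^h(w_a)\le\operatorname{Lip}(F)^2\sum_i\EE(p^i)$.
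\end{proof}

\begin{remark} \label{rem:graphs}
Let $\nu$ be a network and $\FF$ a sub-$\sigma$-algebra. Suppose that $\EE=\EE[\nu]$ on $\FF$-measurable functions and $\EE=+\infty$ elsewhere. Then $E=E[\nu]$ on $\FF$-measurable maps and $E=+\infty$ elsewhere. Indeed, let $\Pi$ be the conditional expectation. On its domain $\EE(g)=c\int g(g-Tg)\dd\mu$, with $c>0$ and a symmetric Markov operator $T=\Pi T\Pi$. Thus $P_t=e^{-ct}\bigl(\Pi+\sum_{j\ge1}(ctT)^j/j!\bigr)$. Writing $D_T(u):=\iint d(u(x),u(x'))^2T(x,\mathrm{d}x')\mu(\mathrm{d}x)$, we get
\begin{equation*}
 2e^{ct}E^t=t^{-1}D_\Pi+cD_T+O(t)
\end{equation*}
uniformly on bounded sets. The continuous function $D_\Pi$ vanishes exactly on the $\FF$-measurable maps, and there $cD_T=2E[\nu]$.
\end{remark}

One half of \eqref{eq:principle} requires neither locality nor (M). Note that if $f$ takes values in a closed convex set $B\subset Y$, then so does the minimizer of $E[\nu]+\Phi$, because the projection onto $B$ is nonexpansive.

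\begin{lemma} \label{lem:upper}
If $\EE_n\moscoTo\EE$ and $f$ is simple, then $m_n^t\to m^t$ for each $t>0$, and $\limsup_nm_n\le m$.
\end{lemma}
\begin{proof}
Let $B$ be a closed ball containing the values of $f$, and let $v$ minimize $E^t+\Phi$. We claim that
\begin{equation} \label{eq:Qconv}
 Q[\nu_n^t](u,v)\to Q[\nu^t](u,v)\qquad\text{uniformly for $B$-valued maps }u.
\end{equation}
Indeed, $2tQ[\nu^t](u,v)=D_t(u,v)-d_2(u,v)^2$. If $v$ takes values $y_i$ on finitely many sets $X_i$, then $D_t(u,v)=\sum_i\int d(u,y_i)^2P_t1_{X_i}\dd\mu$ and Theorem~\ref{thm:linear} applies. The general case follows by approximation, since $D_t(u,\cdot)$ is Lipschitz on $B$-valued maps with a constant depending only on~$B$.

Taking $u=v$ in \eqref{eq:Qconv} gives $E_n^t(v)\to E^t(v)$, so $\limsup_nm_n^t\le m^t$. Conversely, compare $v$ with $(1-\theta)v+\theta u$, use \eqref{eq:variation} and the convexity of $\Phi$, and let $\theta\to0$. This yields
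\begin{equation*}
 m^t\le2Q[\nu^t](u,v)-E^t(v)+\Phi(u).
\end{equation*}
By \eqref{eq:Qconv} and \eqref{eq:young}, the right-hand side is at most $E^t_n(u)+\Phi(u)+o(1)$, uniformly for $B$-valued $u$. Hence $m_n^t\to m^t$. Proposition~\ref{prop:energy}~i) now gives $\limsup_nm_n\le m^t+C\sqrt t$, and we let $t\to0$.
\end{proof}

\section{Mosco Convergence of the Energies} \label{sec:main}

We first need two lemmas on local forms. An \emph{approximation} of $\EE$ is a sequence of networks $\nu_n$ with $\EE[\nu_n]\moscoTo\EE$. Given an approximation, we say that a uniformly bounded sequence of functions $g_n$ converges to $g$
\begin{itemize}
 \item \emph{weakly in energy} if $g_n\to g$ weakly in $L^2$ and $\sup_n\EE[\nu_n](g_n)<\infty$,
 \item \emph{in energy} if $g_n\to g$ in $L^2$ and $\EE[\nu_n](g_n)\to\EE(g)<\infty$.
\end{itemize}
In both cases $g\in\dom\EE$. For vectors these notions are understood componentwise.

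\begin{remark} \label{rem:approx}
If $\EE_n\moscoTo\EE$ and $h_n\to0$, then $\nu_n^{h_n}$ is an approximation of $\EE$. Indeed, if $g_n\to g$ weakly, then for fixed $t$ and large $n$
\begin{equation*}
 \EE_n^{h_n}(g_n)\ge\EE_n^t(g_n)\ge2\EE_n^t(g_n,g)-\EE_n^t(g)\to\EE^t(g)
\end{equation*}
by Theorem~\ref{thm:linear}. As $\EE_n^{h_n}\le\EE_n$, a recovery sequence for $\EE_n$ is also one for $\EE_n^{h_n}$. If $g\in\dom\EE$ is bounded, we may truncate it. We then obtain a sequence converging to $g$ in energy for all choices of $h_n\to0$ simultaneously.
\end{remark}

The last part of the following lemma is a version of the div--curl lemma of homogenization theory; compare \cite{Mosco94}.

\begin{lemma} \label{lem:scalar}
Let $\nu_n$ be an approximation of a local form $\EE$. Let $p_n\to p$ and $\chi_n\to\chi$ in energy, and let $g_n\to g$ weakly in energy. Then
\begin{itemize}
\item[{\rm i)}] $\EE[\nu_n](p_n,g_n)\to\EE(p,g)$;
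\item[{\rm ii)}] $\int(\Delta p_n)^4\dd\nu_n\to0$;
\item[{\rm iii)}] $\phi\circ p_n\to\phi\circ p$ in energy for every $C^1$ function $\phi$, also if $p_n$ is $\mR^N$-valued;
\item[{\rm iv)}] $\int\chi_n(x)\,\Delta p_n\,\Delta g_n\dd\nu_n\to\frac12\bigl(\EE(p,\chi g)+\EE(g,\chi p)-\EE(\chi,pg)\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
Expand $\liminf_n\EE[\nu_n](p_n+\eps g_n)\ge\EE(p+\eps g)$ and let $\eps\to0$ from both sides. This gives i). In particular, the sequences converging in energy form a vector space.

For every network $\nu$ and bounded function $p$, a pointwise computation shows
\begin{equation} \label{eq:fourth}
 \int(\Delta p)^4\dd\nu=4\EE[\nu](p,p^3)-3\EE[\nu](p^2).
\end{equation}
We apply this first to $\nu^t$. If $\alpha,\beta\ge0$ are Lipschitz functions on $\mR$ with disjoint supports, then by locality
\begin{equation*}
 2\int\alpha(p(x))\beta(p(x'))\dd\nu^t=-\EE^t(\alpha\circ p,\beta\circ p)\to0\qquad\text{as }t\to0.
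\end{equation*}
Since $p$ is bounded, a finite covering gives $\nu^t(|\Delta p|\ge\eps)\to0$. Thus $\limsup_t\int(\Delta p)^4\dd\nu^t\le\eps^2\EE(p)$ for every $\eps>0$, and \eqref{eq:fourth} implies $4\EE(p,p^3)=3\EE(p^2)$.

Next apply \eqref{eq:fourth} to $\nu_n$ and $p_n$. By i), the first term on the right tends to $3\EE(p^2)$, while $\liminf_n\EE[\nu_n](p_n^2)\ge\EE(p^2)$. The left-hand side is nonnegative. We obtain ii), and also $p_n^2\to p^2$ in energy. Hence iii) holds for polynomials, and then for all $\phi$ by $C^1$-approximation on a cube.

By the symmetry of $\nu_n$, the integral in iv) equals
\begin{equation*}
 \tfrac12\bigl(\EE[\nu_n](p_n,\chi_ng_n)+\EE[\nu_n](g_n,\chi_np_n)-\EE[\nu_n](\chi_n,p_ng_n)\bigr).
\end{equation*}
In each term one argument converges in energy and the other weakly in energy, so i) applies.
\end{proof}

\begin{lemma} \label{lem:test}
Let $\nu_n$ be an approximation of a local form $\EE$, let $(p,F,k)$ be a test triple, and let $p_n\to p$ in energy. Put $w_{n,a}:=F(p_n+a)$ and $G(\xi):=\int\pi_F(\eta)k(\eta-\xi)\dd\eta$.
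\begin{itemize}
\item[{\rm i)}] The limit
\begin{equation*}
 e:=\lim_{n\to\infty}\int E[\nu_n](w_{n,a})\,k(a)\dd a=\lim_{n\to\infty}\int\Delta p_n\cdot G(p_n(x))\Delta p_n\dd\nu_n
\end{equation*}
exists and depends only on $\EE$ and the test triple.
\item[{\rm ii)}] Let $u_n\in\HH$ take values in a fixed bounded set and satisfy $\sup_nE[\nu_n](u_n)<\infty$. Assume that $d(u_n,y)^2\to\Psi_y$ weakly in $L^2$ for each $y\in Y$. Then
\begin{equation*}
 \lim_{n\to\infty}\int Q[\nu_n](u_n,w_{n,a})\,k(a)\dd a=q:=-\frac12\int_{\mR^N}\EE\bigl(\Psi_{F(\xi)},k(\xi-p)\bigr)\dd\xi .
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
Let $r_s(\eta)$ be the supremum of $|\zeta|^{-2}\,|d(F(\eta+\zeta),F(\eta))^2-\zeta\cdot\pi_F(\eta)\zeta|$ over $0<|\zeta|\le s$. These functions are uniformly bounded. By \eqref{eq:md} they tend to $0$ in $L^1_{\mathrm{loc}}$ as $s\to0$. Hence for each $\eps>0$ there is $C_\eps$ such that
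\begin{equation*}
 \Bigl|\int d\bigl(F(\xi+\zeta+a),F(\xi+a)\bigr)^2k(a)\dd a-\zeta\cdot G(\xi)\zeta\Bigr|\le\eps|\zeta|^2+C_\eps|\zeta|^4
\end{equation*}
for all $\zeta$ and all $\xi$ in a given ball. Put $\xi=p_n(x)$ and $\zeta=\Delta p_n$, and integrate against $\nu_n$. As $G$ is smooth, statement i) follows from parts ii)--iv) of Lemma~\ref{lem:scalar}.

Each of the four squared distances in the definition of $Q$ involves $w_{n,a}$ at one point only. Substituting $\xi=p_n(x)+a$ or $\xi=p_n(x')+a$ accordingly, we obtain the exact formula
\begin{equation*}
 \int Q[\nu_n](u_n,w_{n,a})\,k(a)\dd a=-\frac12\int_{\mR^N}\EE[\nu_n]\bigl(d(u_n,F(\xi))^2,k(\xi-p_n)\bigr)\dd\xi .
\end{equation*}
For each $\xi$, the first argument converges weakly in energy and the second converges in energy. The integrands are uniformly bounded and vanish outside a fixed compact set. So ii) follows from Lemma~\ref{lem:scalar}~i) and dominated convergence.
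\end{proof}

We can now prove the main result.

\begin{theorem} \label{thm:main}
Let $Y$ be a separable Hadamard space satisfying {\rm (M)}. Let $\EE_n$ be Dirichlet forms which Mosco-converge to a local Dirichlet form $\EE$. Then the associated energies satisfy $E_n\moscoTo E$ on $L^2(X,Y)$.
\end{theorem}
\begin{proof}
By (M), the simple maps whose values lie in some bounded closed convex set of Markov type $2$ are dense in $\HH$. Fix such a map $f$, a corresponding set $B$ with constant $M$, and $\lambda>0$. By Theorem~\ref{thm:BMS} and Lemma~\ref{lem:upper} it remains to show $\liminf_nm_n\ge m$.

\textit{Step 1 (Two approximations).} We know that $m_n^t\to m^t$ as $n\to\infty$ and $m^t\to m$ as $t\to0$. So there are $t_n\to0$ with $m_n^{t_n}\to m$. Then choose integers $j_n$ so large that $h_n:=t_n/j_n$ satisfies $|m_n^{h_n}-m_n|\le1/n$. By Remark~\ref{rem:approx}, both
\begin{equation*}
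 \nu_n:=\nu_n^{h_n}\qquad\text{and}\qquad\tilde\nu_n:=\nu_n^{t_n}
\end{equation*}
are approximations of $\EE$. Let $u_n$ be the minimizer of $E[\nu_n]+\Phi$, which takes values in $B$. After passing to a subsequence we have
\begin{equation} \label{eq:sub}
 E[\nu_n](u_n)\to\gamma,\qquad\Phi(u_n)\to\beta,\qquad d(u_n,y)^2\to\Psi_y\ \text{ weakly in }L^2\text{ for all }y\in Y,
\end{equation}
where $\gamma+\beta$ is the lower limit of the original sequence $m_n$. The last convergence is first arranged for a countable dense set of points $y$, and extends to all $y$ by equicontinuity.

\textit{Step 2 (Common limits).} By Lemma~\ref{lem:markov},
\begin{equation} \label{eq:coarse}
 \limsup_{n\to\infty}E[\tilde\nu_n](u_n)\le M^2\gamma .
\end{equation}
Given $\delta>0$, take a test triple as in Proposition~\ref{prop:energy}~ii). Choose $p_n\to p$ in energy for both approximations, as in Remark~\ref{rem:approx}. In view of \eqref{eq:coarse}, Lemma~\ref{lem:test} applies to $\nu_n$ and to $\tilde\nu_n$, and it gives \emph{the same} numbers $e$ and $q$ in both cases. Inequality \eqref{eq:young} for $\nu_n$ yields
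\begin{equation} \label{eq:q}
 2q\le e+\gamma .
\end{equation}
The number $e$ can also be computed from the approximation $\nu^{1/n}$ and the constant sequence $p$. By the choice of the triple, therefore,
\begin{equation} \label{eq:e}
 e+\bar\Phi\le m+\delta,\qquad\text{where }\ \bar\Phi:=\int\Phi(w_a)k(a)\dd a=\lim_{n\to\infty}\int\Phi(w_{n,a})k(a)\dd a .
\end{equation}

\textit{Step 3 (Liminf inequality).} Let $\theta\in(0,1)$ and test the minimum $m_n^{t_n}$ with $(1-\theta)w_{n,a}+\theta u_n$. Apply \eqref{eq:variation} for $\tilde\nu_n$ and the convexity of $\Phi$, average over $a$, and let $n\to\infty$. Using \eqref{eq:coarse}, \eqref{eq:q} and \eqref{eq:e} in turn, we obtain
\begin{align*}
 m&\le(1-\theta)^2e+2\theta(1-\theta)q+\theta^2M^2\gamma+(1-\theta)\bar\Phi+\theta\beta\\
 &\le(1-\theta)(e+\bar\Phi)+\theta(\gamma+\beta)+\theta^2M^2\gamma\\
 &\le(1-\theta)(m+\delta)+\theta(\gamma+\beta)+\theta^2M^2\gamma .
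\end{align*}
The numbers $\gamma$ and $\beta$ do not depend on $\delta$. Letting $\delta\to0$ and dividing by $\theta$ gives $m\le\gamma+\beta+\theta M^2\gamma$. Finally we let $\theta\to0$.
\end{proof}

The \emph{harmonic map heat flow} of $E$ is the gradient flow $S_tu:=\lim_j(J_{t/j})^ju$ on $\overline{\dom E}$.

\begin{corollary}[Heat flows] \label{cor:flows}
Under the assumptions of Theorem~\ref{thm:main} we have $J^n_\lambda u\to J_\lambda u$ for all $\lambda>0$ and $u\in\HH$. If $u_n\in\overline{\dom E_n}$ and $u_n\to u\in\overline{\dom E}$, then $S^n_tu_n\to S_tu$ for all $t>0$.
\end{corollary}
\begin{proof}
The first claim is contained in Theorem~\ref{thm:BMS}, and the second follows as in \cite{bac15}. Namely, the slopes $|\partial E_n|(v_n)$ at $v_n:=J^n_\lambda u_n$ are bounded, and $d_2(S^n_tv_n,(J^n_{t/j})^jv_n)\le\frac tj|\partial E_n|(v_n)$ by \cite[Theorem~4.0.4]{AGS}. Hence $S_t^nv_n\to S_tJ_\lambda u$. The flows are nonexpansive, and $J_\lambda u\to u$ as $\lambda\to0$.
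\end{proof}

For example, the standard graph forms on the Sierpi\'nski gasket \cite{Kigami} Mosco-converge to a local form. So the energies $(5/3)^n\sum_{x\sim x'}d(u(x),u(x'))^2$ converge, together with their flows. Every other approximation of the scalar form leads to the same limit.

The next result shows that the locality assumption is needed for all curved targets. It rests on the star--mesh transformation of electrical networks.

\begin{proposition} \label{prop:sharp}
There are Dirichlet forms $\EE_n\moscoTo\EE$ on $L^2(0,1)$ such that $E_n\moscoTo E$ fails for every separable Hadamard space $Y$ which is not isometric to a convex subset of a Hilbert space.
\end{proposition}
\begin{proof}
Let $\mu_n$ be the uniform distribution on $(0,1/n)$. Put $\nu_n:=\frac12(\mu\otimes\mu_n+\mu_n\otimes\mu)$ and $\nu:=\frac12\mu\otimes\mu$. By Remark~\ref{rem:graphs}, the energies of $\EE_n:=\EE[\nu_n]$ and $\EE:=\EE[\nu]$ are $E[\nu_n]$ and $E[\nu]$. The function $W(u):=\min_{y}\int d(u,y)^2\dd\mu$ is convex and continuous, hence weakly lsc, and $W\le E_n$. If $u_n$ equals a minimizing point $y$ on $(0,1/n)$ and equals $u$ elsewhere, then $u_n\to u$ and $E_n(u_n)\le W(u)$. Thus $E_n\moscoTo W$. For $Y=\mR$ this says $\EE_n\moscoTo\EE$.

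Suppose that $W=E$. For all $y_1,\dots,y_N\in Y$ and all probability vectors $\xi$ we then have
\begin{equation*}
 \frac12\sum_{i,j}\xi_i\xi_jd(y_i,y_j)^2=\min_{y\in Y}\sum_i\xi_id(y,y_i)^2 .
\end{equation*}
The right-hand side is concave in $\xi$, so $d^2$ is conditionally negative definite. By Schoenberg's theorem \cite{schoenberg}, $Y$ embeds isometrically into a Hilbert space. The image is convex because $Y$ is geodesic.
\end{proof}

\section{Elliptic limits and arbitrary targets} \label{sec:elliptic}

Let $X=\Omega\subset\mR^N$ be a bounded Lipschitz domain, and let $\mu$ have a density which is bounded and bounded away from zero. Let $A$ be a measurable field of symmetric matrices with $\Lambda^{-1}\le A\le\Lambda$ for some $\Lambda\ge1$. We consider the local form
\begin{equation*}
 \EE_A(g):=\int_\Omega\nabla g\cdot A\nabla g\dd x,\qquad\dom\EE_A=H^1(\Omega).
\end{equation*}
For Lipschitz maps $F\colon\mR^N\to Y$ put
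\begin{equation*}
 I(F):=\int_\Omega\tr(A\pi_F)\dd x .
\end{equation*}
If $A$ is the identity, the integrand is, up to normalization, the energy density of \cite{KS}. We regard $I$ as a function on $\HH$, equal to $+\infty$ except on restrictions of such maps, and denote its lsc envelope by $E_A$.

\begin{theorem} \label{thm:elliptic}
Let $Y$ be any separable Hadamard space. Then $E_A$ is the energy associated with $\EE_A$. If $\EE_n$ are Dirichlet forms with $\EE_n\moscoTo\EE_A$, then $E_n\moscoTo E_A$, and the conclusions of Corollary~\ref{cor:flows} hold.
\end{theorem}
\begin{proof}
Let $E$ be the energy associated with $\EE:=\EE_A$. Fix $\lambda>0$ and a simple map $f$ with values in a closed ball $B$ of center $o$ and radius $R$. Step~1 in the proof of Theorem~\ref{thm:main} did not use Markov type, so we have $\nu_n,u_n,\gamma,\beta$ and $\Psi_y\in H^1(\Omega)$ as in \eqref{eq:sub}. We will show
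\begin{equation} \label{eq:goal}
 m\le\inf(I+\Phi)\le\gamma+\beta .
\end{equation}
Together with Lemma~\ref{lem:upper} this gives $m_n\to m=\inf(I+\Phi)$. Hence $E_n\moscoTo E$ by Theorem~\ref{thm:BMS}. Moreover $E$ and $I$ have the same Moreau envelopes, which means that $E=E_A$.

Let $p(x):=x$ and choose $p_n\to p$ in energy. By the Leibniz rule, the limit in Lemma~\ref{lem:scalar}~iv) for the component $p^i$ is $\int_\Omega\chi\,(A\nabla g)_i\dd x$. Extend $A$ by zero outside $\Omega$. For a test triple $(p,F,k)$, Lemma~\ref{lem:test}~i) then gives
\begin{equation} \label{eq:eA}
 e=\iint\tr\bigl(A(x)\pi_F(\xi)\bigr)k(\xi-x)\dd x\dd\xi .
\end{equation}
Testing $m^{1/n}$ with the maps $w_a$ shows that $m\le e+\int\Phi(w_a)k(a)\dd a$. As $k$ concentrates at the origin, the right-hand side tends to $I(F)+\Phi(F)$. This is the first inequality in \eqref{eq:goal}. We prove the second one in three steps.

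\textit{Step 1 (Gradient bound).} We claim that there is $\rho\in L^2(\Omega)$ such that
\begin{equation} \label{eq:rho}
 |\nabla\Psi_y-\nabla\Psi_{y'}|\le2\rho\,d(y,y')\quad\text{a.e.},\qquad\text{for all }y,y'\in Y.
\end{equation}
Let $\sigma_n$ be the image of the measure $d(u_n(x),u_n(x'))^2\nu_n$ under $(x,x')\mapsto p_n(x)$. Along a subsequence, $\sigma_n$ converges weakly to a finite measure $\sigma$ on $\mR^N$. For $y\ne y'$, the functions
\begin{equation*}
 g_n:=\frac{d(u_n,y)^2-d(u_n,y')^2}{2d(y,y')}
\end{equation*}
satisfy $|\Delta g_n|\le d(u_n(x),u_n(x'))$ by \eqref{eq:CS}. They converge weakly in energy to $g:=(\Psi_y-\Psi_{y'})/(2d(y,y'))$. For smooth $\chi\ge0$, Lemma~\ref{lem:scalar}~iv) with $\chi_n=\chi\circ p_n$ and the Cauchy--Schwarz inequality yield
\begin{equation*}
 \Bigl(\int_\Omega\chi\,(A\nabla g)_i\dd x\Bigr)^2\le\int_\Omega\chi A_{ii}\dd x\int\chi\dd\sigma .
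\end{equation*}
By Lebesgue differentiation, \eqref{eq:rho} holds with $\rho^2$ a multiple of the density of the absolutely continuous part of $\sigma$.

\textit{Step 2 (A Lipschitz competitor).} Let $K$ be the convex set of nonnegative $1$-strongly convex functions $\psi$ on $Y$ for which $\psi-d(o,\cdot)^2$ is $2R$-Lipschitz. It contains the functions $d(u_n(x),\cdot)^2$ by \eqref{eq:CS}, and it is defined by linear inequalities, which pass to weak limits. Working with a countable dense subset of $Y$ and extending by continuity, we can choose representatives with the following properties for almost every $x$:
\begin{equation} \label{eq:repr}
 y\mapsto\Psi_y(x)\ \text{ lies in }K,\qquad y\mapsto\omega(x,y):=-\tfrac12\nabla\Psi_y(x)\ \text{ is $\rho(x)$-Lipschitz.}
\end{equation}
Extend the functions $\Psi_y-d(o,y)^2$ to compactly supported functions in $H^1(\mR^N)$, using a fixed system of bi-Lipschitz reflections at $\partial\Omega$ and a partition of unity. Outside $\Omega$, the function $y\mapsto\Psi_y(x)$ is then a convex combination of $d(o,\cdot)^2$ and of the corresponding functions at the reflected points. Hence \eqref{eq:repr} holds on $\mR^N$, with a new function $\rho\in L^2(\mR^N)$.

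Let $k$ be a standard even mollifier of radius $\eps$. Put $\rho_\eps:=k*\rho$ and $\Psi^\eps_y:=k*\Psi_y$. For every $\xi\in\mR^N$ the function $y\mapsto\Psi^\eps_y(\xi)$ lies in $K$. We define $F(\xi)$ to be its minimizer. By \eqref{eq:variance} we have $d(F(\xi),y)^2\le\Psi_y^\eps(\xi)$. If $f$ takes the values $y_i$ on the sets $X_i$, it follows that
\begin{equation} \label{eq:fid}
 \limsup_{\eps\to0}\Phi(F)\le\frac1{2\lambda}\sum_i\int_{X_i}\Psi_{y_i}\dd\mu=\beta .
\end{equation}

Given $\xi,\eta\in\mR^N$, put $\ell:=d(F(\xi),F(\eta))$ and $H:=\Psi^\eps_{F(\eta)}-\Psi^\eps_{F(\xi)}$. Using \eqref{eq:variance} twice we get $2\ell^2\le H(\xi)-H(\eta)$, while \eqref{eq:repr} gives $|\nabla H|\le2\ell\rho_\eps$ and $|\nabla^2H|\le C_\eps\ell$. Thus $F$ is Lipschitz, and its local Lipschitz constant at $\xi$ is at most $\rho_\eps(\xi)$. Furthermore, by Taylor's formula,
\begin{equation} \label{eq:mono}
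 \ell^2\le(\eta-\xi)\cdot\int\bigl(\omega(x,F(\eta))-\omega(x,F(\xi))\bigr)k(\xi-x)\dd x+C_\eps|\eta-\xi|^3 .
\end{equation}

\textit{Step 3 (Its energy).} By the theorems of Rademacher and Fubini, the Jacobian matrix $L(x,\xi)$ of $\xi\mapsto\omega(x,F(\xi))$ exists for almost all $(x,\xi)$. Its operator norm is at most $\rho(x)\rho_\eps(\xi)$. Letting $\eta\to\xi$ in \eqref{eq:mono} we obtain, by dominated convergence,
\begin{equation*}
 \zeta\cdot\pi_F(\xi)\zeta\le\int\zeta\cdot L(x,\xi)\zeta\;k(\xi-x)\dd x
\end{equation*}
for almost every $\xi$ and all $\zeta$. Since $A(\xi)$ is positive semidefinite, this implies
\begin{equation} \label{eq:IF}
 I(F)\le\iint\tr\bigl(A(\xi)L(x,\xi)\bigr)k(\xi-x)\dd x\dd\xi .
\end{equation}
On the other hand, apply Lemma~\ref{lem:test} to the triple $(p,F,k)$. An integration by parts in $\xi$ gives
\begin{equation} \label{eq:qA}
 q=-\iint A(x)\omega(x,F(\xi))\cdot\nabla k(\xi-x)\dd\xi\dd x=\iint\tr\bigl(A(x)L(x,\xi)\bigr)k(\xi-x)\dd x\dd\xi .
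\end{equation}
Put $\alpha_\eps(x):=\int|A(x)-A(\xi)|k(\xi-x)\dd\xi$. Comparing \eqref{eq:IF} with \eqref{eq:qA}, and \eqref{eq:eA} with the definition of $I$, we find
\begin{equation*}
 I(F)\le q+r_\eps,\qquad e\le I(F)+r_\eps,\qquad\text{where }\ r_\eps:=C\int\alpha_\eps\,(\rho^2+\rho_\eps^2)\dd x
\end{equation*}
and $C$ depends only on $N$. The functions $\alpha_\eps$ are uniformly bounded and tend to $0$ almost everywhere, and $\rho_\eps\to\rho$ in $L^2$. So $r_\eps\to0$. Finally, \eqref{eq:young} for $\nu_n$ gives $2q\le e+\gamma$ as before. Hence $I(F)\le\gamma+3r_\eps$, which together with \eqref{eq:fid} proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}[Homogenization] \label{cor:hom}
Let $A_n$ be measurable symmetric matrix fields with $\Lambda^{-1}\le A_n\le\Lambda$ which $G$-converge to $A$ on $\Omega$. Then $E_{A_n}\moscoTo E_A$ for every separable Hadamard space $Y$.
\end{corollary}
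\begin{proof}
The $G$-convergence implies that $\EE_{A_n}$ $\Gamma$-converges to $\EE_A$ in $L^2(\Omega)$; see \cite[Chapter~22]{maso}. By Rellich's theorem this is Mosco convergence, and Theorem~\ref{thm:elliptic} applies.
\end{proof}

This covers periodic as well as stationary ergodic coefficients, and the effective matrix for maps is always the scalar one. Graphs are treated in the same way. For random geometric graphs on $\Omega$, the $\Gamma$-convergence and compactness results of \cite{GS} give the Mosco convergence of the scalar forms, once these are pulled back to $\Omega$ by transport maps. By Remark~\ref{rem:graphs} and Theorem~\ref{thm:elliptic}, the graph energies of $Y$-valued data then converge under the same assumptions on the sample and the connectivity radius, and so do their proximal mappings and heat flows.

\end{document}
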